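# Update Schemes Make Local Decentralized SGD a Near-Optimal Global Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Decentralized SGD (LD-SGD) interleaves stochastic gradient steps with averaging among neighbors, following an update scheme fixed in advance. For non-convex objectives, existing theory treats the scheme as a way to save communication while seeking a stationary point. We show that a scheme can make the method find global minima. On every sufficiently large connected network, we construct a random, data-independent sequence of matchings under which the averaged model becomes as good as the best of $N$ starting points, up to accuracy $\varepsilon$. The step size is constant, the data are non-iid, and no loss is ever evaluated. The construction uses $N\,\mathrm{poly}(\log N,1/\varepsilon)$ nodes and, on well-connected networks, $\mathrm{poly}(\log N,1/\varepsilon)$ steps. From random initialization, it therefore minimizes any smooth confining function on $\mathbb R^d$ in $\mathrm{poly}(d,1/\varepsilon)$ steps. It uses $O(1/\varepsilon)^{d/2}$ gradients in total, up to polynomial factors, and no algorithm can improve the exponent $d/2$. The main tool is a new inequality: on a suitably weighted path, stationarity certifies that the end node holds the best model.

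**Index Terms.** Decentralized Optimization, Local Updates, Global Optimization, Linear Speedup

## I. Introduction

Consider $n$ nodes that jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{k=1}^n f_k(x),\qquad f_k(x)=\mathbb E_{\xi\sim\mathcal D_k}F_k(x;\xi),$$

where $f$ is non-convex and the distributions $\mathcal D_k$ may differ. In LD-SGD, studied by Li, Yang, Wang and Zhang [1], each node keeps one model and updates it by SGD. At prescribed steps, it also forms a weighted average with its neighbors.

The central question of [1] is how this *update scheme* should be designed. Their bound on the gradient norm is the rate of fully synchronized SGD plus a nonnegative residual that depends on the scheme. By this measure, the most a scheme can do is imitate synchronized SGD, which may stop at a poor local minimum.

We ask how good a solution an update scheme can deliver. There are reasons to expect little. The algorithm never evaluates a loss, its weights cannot react to what it has seen, and the average of two good models can be bad.

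Nevertheless, update schemes are nearly as powerful as arbitrary algorithms for worst-case global minimization. We prove the following.

- **Stationarity can compare models.** On a path whose weights grow linearly, the excess loss of the end node over the best node is bounded by a squared gradient norm (Theorem 1).
- **LD-SGD finds global minima.** With a constant step size, it can run a knockout tournament among its initial models. This works on any large connected graph and with any placement of the data (Theorem 2 and Corollary 1).
- **The speedup is linear and the cost is nearly optimal.** If nodes may also sleep and restart, then $\mathrm{poly}(d,1/\varepsilon)$ nodes suffice. On well-connected graphs the running time is $1+O(1/\varepsilon)^{d/2}/n$, up to polynomial factors (Theorem 3). The classical lower bound has the same exponent (Proposition 1).

The polynomial factors are large. These results describe the power of the update rule and are not a training recipe.

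## II. Related Work

### A. Decentralized SGD and local updates

Convergence to stationary points is known for decentralized SGD (D-SGD) [2], periodic communication [3], random matchings [4], arbitrary schedules [1] and changing topologies [5]. Near-optimal rates for stationarity appear in [6], [7]. Zhu et al. [8] observe that the timing of communication strongly affects the final model, and prove that a merged model can match the rate of parallel SGD. Global guarantees are available for special landscapes, such as low-rank factorization [9].

### B. Global optimization

Swenson et al. [10] add annealing noise to D-SGD and prove asymptotic convergence to global minima. General finite-time bounds for Langevin methods are exponential in the inverse temperature [11]. They are therefore exponential in $1/\varepsilon$ even when $d=1$, whereas our bounds are polynomial in $1/\varepsilon$ for every fixed $d$. Consensus-based [12] and swarm-based [13] methods use many agents, but weight them by their losses.

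### C. Most related work

Coupling copies of gradient descent to find better minima goes back at least to [14]; see also [15]. In gradient reaction-diffusion equations, deeper wells invade shallower ones [16], [17]. A similar effect underlies spatially coupled codes [18]. These results inspired our construction, and Theorem 1 is a tapered, discrete relative of the energy identity for a stationary front. We are not aware of a quantitative comparison of this kind for arbitrary smooth functions.

We also borrow three tools: the view of D-SGD as descent on a penalized objective [19], models that travel between nodes [20], and routing by matchings [21].

## III. Notation and Preliminaries

### A. Decentralized system

The nodes form a connected undirected graph $\mathcal G$ on $[n]=\{1,\dots,n\}$.

**Definition 1.** To *mix* two vectors with weight $w\in[0,1]$ is to replace $(x,y)$ by $((1-w)x+wy,\ wx+(1-w)y)$. A *matching matrix* mixes disjoint pairs, each with its own weight.

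Matching matrices are symmetric and doubly stochastic. Weight $1$ gives a swap.

**Definition 2.** The *routing number* $\tau$ is the least integer such that every permutation of $[n]$ is a product of at most $\tau$ layers of swaps along disjoint edges of $\mathcal G$.

Alon, Chung and Graham [21] show that $\tau\le3n$ for every connected graph. They also show that $\tau\le2$ for complete graphs, $\tau\le2\log_2n$ for hypercubes, and $\tau=O(\log^2n)$ for bounded-degree regular expanders.

### B. Notation

Node $k$ holds $x_t^{(k)}$ at step $t$. These vectors are the columns of $X_t$, and their average is $\bar x_t$. The matrix $G(X_t;\xi_t)$ has columns $\nabla F_k(x_t^{(k)};\xi_t^{(k)})$, where all samples are independent. By $\nabla f(X)$ we mean the gradient of the global objective applied to each column.

The letter $C$ denotes absolute constants that may change from line to line. We write $C_1$ for a sufficiently large absolute constant.

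## IV. Local Decentralized SGD (LD-SGD)

### A. The Algorithm

LD-SGD is the recursion

$$X_{t+1}=\big(X_t-\eta\,G(X_t;\xi_t)\big)W_t,\qquad t=1,\dots,T. \tag{1}$$

An *update scheme* is a random finite sequence $W_1,\dots,W_T$ of matching matrices whose pairs are edges of $\mathcal G$. It is independent of the samples and the initial models. The communication set is $\mathcal I_T=\{t:W_t\ne I\}$, and the other steps are local updates.

In [1], the matrices used on $\mathcal I_T$ are fixed or identically distributed. Here the scheme also prescribes which matrix is used at each step.

### B. Convergence Analysis

#### 1) Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** Stochastic gradients are unbiased, and $\mathbb E\|\nabla F_k(x;\xi)-\nabla f_k(x)\|^2\le\sigma^2$ for all $k$ and $x$.

**Assumption 3 (Degree of non-iid).** $\|\nabla f_k(0)-\nabla f(0)\|\le\kappa$ for all $k$.

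The first two assumptions are those of [1]. The third constrains every node at one point, whereas [1] constrains the mean square over nodes at every point.

For global minimization we must also say where a minimizer lies.

**Assumption 4 (Confinement).** $\langle\nabla f(x),x\rangle\ge0$ whenever $\|x\|\ge R$.

Thus $f$ is nondecreasing along rays outside the ball of radius $R$, and it has a global minimizer in that ball. Nothing beyond smoothness is assumed inside the ball.

#### 2) Main Results

The first result turns a small gradient into a comparison of losses. For $v=(v_0,\dots,v_m)$, define

$$\Phi(v)=\sum_{k=0}^{m-1}f(v_k)+L\sum_{k=1}^m k\,\|v_k-v_{k-1}\|^2. \tag{2}$$

**Theorem 1 (Comparison inequality).** *For every $L$-smooth $f$ and every $v$,*

$$f(v_0)\le\min_{0\le j\le m}f(v_j)+\frac1{2L}\sum_{k=0}^{m-1}\|\nabla_{v_k}\Phi(v)\|^2.$$

Gradient descent on $\Phi$ is decentralized gradient descent on a weighted path. So at every equilibrium, node $0$ holds the best model on the path.

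To state the main theorem, fix an integer $p\ge\max\{7,\log_2n\}$ with $n\ge2p^8$. Let $N=2^J$ be the largest power of two not exceeding $n/(2p^8)$. Put $q=\lfloor n/N\rfloor$, so that $2p^8\le q<4p^8$.

Divide the first $Nq$ nodes into $N$ *teams* of $q$ nodes. Let $z_i$ be the average initial model of team $i$. For example, all members of the team may start at $z_i$.

**Theorem 2 (LD-SGD on any graph).** *For every integer $V\ge1$, there is an update scheme that depends only on $(\mathcal G,p,V)$, has length*

$$T\le24\,\tau^2V^4p^{45},$$

*and has the following property. Let Assumptions 1–4 hold with $1+(\sigma+\kappa)/(LR)\le V$. Suppose that $\|z_i\|\le R$ and $\|x_1^{(k)}\|\le\sqrt q\,R$ for all $i$ and $k$. Then (1), with $\eta=(L\tau^2V^4p^{36})^{-1}$, satisfies*

$$\mathbb Ef(\bar x_{T+1})\le\underbrace{\min_{i\in[N]}f(z_i)}_{\text{best start}}+\underbrace{\frac{CLR^2\log n}{p}}_{\text{residual error}}. \tag{3}$$

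Neither the scheme nor the bound depends on $d$. From now on, let $V=\lceil1+(\sigma+\kappa)/(LR)\rceil$ in the statements of results. For $\varepsilon\in(0,1)$, put

$$N_\varepsilon=1+(100/\varepsilon)^{d/2}\log(4/\varepsilon).$$

**Corollary 1 (Global minimization).** *Let Assumptions 1–4 hold. Take $p=\lceil C_1\log^2n/\varepsilon\rceil$ and suppose that $n\ge4p^8N_\varepsilon$. Initialize the nodes independently from $\mathcal N(0,qR^2I/d)$. Then the scheme of Theorem 2 gives*

$$\mathbb Ef(\bar x_{T+1})-\min f\le\varepsilon LR^2.$$

Smaller networks can trade time for nodes if the scheme has two more instructions. A node may *sleep*, which means skipping its gradient step. It may also *restart*, which means redrawing its model from $\mathcal N(0,qR^2I/d)$. Both instructions are scheduled in advance.

**Theorem 3 (Small networks).** *Let Assumptions 1–4 hold. Put $J=\lceil\log_2N_\varepsilon\rceil$, $p=\lceil C_1J^2/\varepsilon\rceil$ and $q=2p^8$. On every connected graph with $n\ge(J+1)q$, there is a scheme with sleeps and restarts of length*

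$$T\le C\tau^2V^4p^{45}\left\lceil\frac{qN_\varepsilon}{n}\right\rceil.$$

*With $\eta$ as in Theorem 2, a node named by this scheme ends with a model $x$ satisfying $\mathbb Ef(x)-\min f\le\varepsilon LR^2$.*

The corresponding lower bound is classical [22]. We include a proof for our function class.

**Proposition 1.** *Let $\varepsilon\le1/32$. Suppose that a randomized algorithm makes at most $Q$ exact value and gradient queries, and has expected error at most $\varepsilon LR^2$ on every $L$-smooth $f$ satisfying Assumption 4. Then*

$$Q+1\ge\tfrac12(32\varepsilon)^{-d/2}.$$

Theorems 1 and 2 are proved in Appendix A, and the other results in Appendix B.

## V. Two Proposed Update Schemes

Our construction combines a scheme that compares two models with a scheme that spreads the result. Rescale so that $L=R=1$, and set

$$h=\frac1{Vp^9},\qquad m=p^2,\qquad S=\frac{p^3}{h}.$$

We first describe both schemes for ideal *units*, which see $\nabla f$ and can mix with any other unit. A *round* applies

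$$U\leftarrow(U-h\nabla f(U))M,$$

where $M$ is a product of matching matrices. A *group* is a set of units that is averaged at the end of every round, so its members share one value.

Exact averaging of $g$ units takes $g(g-1)/2$ mixings. Indeed, suppose that $j$ units agree. Mixing a newcomer with them in turn, with weights $\frac1{j+1},\frac1j,\dots,\frac12$, leaves all $j+1$ units at their average.

### A. Comparing Two Models

Start with groups $\mathcal A$ and $\mathcal B$, each of $q$ units. An *attempt* has two parts.

1. **Set-up, one round.** Remove $mp$ units from $\mathcal B$ and form groups $0,\dots,m-1$ of $p$ units each. Mix every unit of group $k$ with a separate unit of $\mathcal A$, using weight
$$\lambda_k=\max\{0,\,1-(m-k)/p\}.$$
The units taken from $\mathcal A$ leave that group.

2. **Relaxation, $S$ rounds.** Let $p$ remaining units of $\mathcal A$ serve as group $m$, while still being averaged with $\mathcal A$. In each round, mix groups $k-1$ and $k$, unit by unit, with weight $2kh$. Do this first for odd $k\le m$ and then for even $k\le m$.

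Draw $(i,r)$ uniformly from $[p^5]\times\{0,\dots,S-1\}$. Run successive attempts, and stop after $r$ relaxation rounds of attempt $i$. The result is the value of group $0$.

Each of $\mathcal A$ and $\mathcal B$ loses at most $p^8\le q/2$ units. Discarded units simply perform local updates.

Relaxation is approximately gradient descent on (2), with $v_m$ equal to the value of $\mathcal A$. That group keeps descending and may drag the path uphill. We repeat the attempt many times so that $\mathcal A$ barely moves during a typical one.

### B. Spreading One Model

Group $0$ starts with $p$ units. Every $1/h$ rounds, one more unit joins its final averaging, until the group contains all $2q$ units. The gradient steps between admissions offset the first-order damage done by each newcomer.

### C. Combining the Schemes

A comparison followed by spreading is a *match*. We begin with two rounds that average each team. We then run a knockout tournament with $J$ levels. Matches on the same level run simultaneously and share the stopping pair $(i,r)$. Different levels use independent pairs.

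At level $l=0,\dots,J-1$, a team has $q2^l$ members. We divide it into $q$ blocks of size $2^l$ and treat each block as a unit. Each round first averages the blocks, using $l$ hypercube matchings. Mixings between blocks are then performed member by member. Hence every $M$ has at most

$$J+2q^2+2\le h^{-2}$$

matching factors.

It remains to run a round on $\mathcal G$. Attach a *token* to each model, and let the token follow the model during routing. Put $P=h^{-2}$ and $D=\tau^2/h$, so that $\eta PD=h$.

1. Repeat $P$ times: route the tokens to a fresh, uniformly random arrangement, and then perform $D$ local updates.
2. Apply each factor of $M$ by routing its pairs onto edges and mixing them there.

Some permutation moves every token, so $\mathcal G$ contains a matching with at least $n/(2\tau)$ edges. Each factor therefore needs at most $\tau$ batches of $\tau+1$ steps. A round thus consists of $PD$ local updates and at most

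$$P\tau+2P\tau^2\le3hPD \tag{4}$$

other steps. Gradient steps continue throughout, as (1) requires.

## VI. Discussion

### A. Error decomposition

The first term of (3) is what one would obtain by evaluating all $N$ losses and keeping the smallest. The residual comes from losing $O(LR^2/p)$ at each level of the tournament. Noise and heterogeneity affect only the step size and running time.

### B. On Linear Speedup

For $(J+1)q\le n\le qN_\varepsilon$, Theorem 3 uses

$$nT\le\tau^2\,\mathrm{poly}(d,1/\varepsilon,V)\,(100/\varepsilon)^{d/2}$$

gradients. Corollary 1 has the same total cost at its smallest admissible $n$. When $\tau$ is polylogarithmic, this matches Proposition 1 up to polynomial factors and a constant rescaling of $\varepsilon$. The rescaling amounts to a factor $C^d$.

Synchronized SGD queries only one point per step. By Proposition 1, it needs at least $\frac12(32\varepsilon)^{-d/2}-1$ steps in the worst case, for any number of nodes and any step sizes. On a well-connected network, Corollary 1 needs only $\mathrm{poly}(d,1/\varepsilon,V)$ steps.

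### C. Communication Efficiency

By (4), $|\mathcal I_T|\le3hT$, so almost all steps are local. In a communication step, each node exchanges one vector with at most one neighbor.

### D. Effect of connectivity

For a given $n$, the topology enters only through $\tau$. Complete graphs, hypercubes and regular expanders cost a polylogarithmic factor. Every connected graph costs at most $O(n^2)$.

### E. Randomness is necessary

No deterministic scheme achieves (3) with an arbitrarily small residual. Take $N\ge2$, exact gradients, and a symmetric double well in one dimension shared by all nodes. Move the teams' initial points, one team at a time, from the left minimizer to the right one. Some team is always optimal. However, the output of a deterministic scheme varies continuously from one well to the other, so for some initialization it sits on the barrier.

## VII. Conclusion

With a suitable update scheme, local SGD steps and linear averaging suffice for global minimization, with the optimal exponent $d/2$ and on non-iid data. The construction rests on an inequality that converts stationarity into a comparison of losses. Reducing the polynomial overhead and closing the factor $C^d$ remain open.

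## Appendix A: Proof of Main Result

### A. Additional notation

Replacing $f(x)$ by $f(Rx)/(LR^2)$ lets us take $L=R=1$, so that $1+\sigma+\kappa\le V$. In the proof of Theorem 2, we also subtract a constant so that $\min f=0$. Since a minimizer lies in the unit ball,

$$0\le f(x)\le\tfrac12(\|x\|+1)^2,\qquad \|\nabla f(x)\|\le\|x\|+1,\qquad \|\nabla f_k(x)\|\le\|x\|+1+\kappa. \tag{5}$$

Write $\|Y\|_{\mathbb E}=(\mathbb E\|Y\|^2)^{1/2}$. If $\|Y\|_{\mathbb E},\|Y'\|_{\mathbb E}\le C$, then (5) and Cauchy–Schwarz give

$$\mathbb Ef(Y)\le C,\qquad |\mathbb Ef(Y)-\mathbb Ef(Y')|\le C\|Y-Y'\|_{\mathbb E}. \tag{6}$$

Finally, let $\psi(x)=\max\{\|x\|,2\}$. This function is convex and $1$-Lipschitz.

### B. Proof of Theorem 1

By scaling, take $L=1$. Put $\delta_0=0$ and $\delta_k=v_k-v_{k-1}$ for $k\ge1$. For $k<m$,

$$g_k:=\nabla_{v_k}\Phi=\nabla f(v_k)+2k\delta_k-2(k+1)\delta_{k+1}.$$

Therefore

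$$
\begin{aligned}
f(v_{k+1})-f(v_k)
&\overset{(a)}{\ge}\langle\nabla f(v_k),\delta_{k+1}\rangle-\tfrac12\|\delta_{k+1}\|^2\\
&=\langle g_k,\delta_{k+1}\rangle-2k\langle\delta_k,\delta_{k+1}\rangle+(2k+\tfrac32)\|\delta_{k+1}\|^2\\
&\overset{(b)}{\ge}-\tfrac12\|g_k\|^2+(k+1)\|\delta_{k+1}\|^2-k\|\delta_k\|^2.
\end{aligned}
$$

Here (a) is smoothness, and (b) applies $2|\langle x,y\rangle|\le\|x\|^2+\|y\|^2$ twice. Summing over $k<j$ gives

$$f(v_j)-f(v_0)\ge j\|\delta_j\|^2-\tfrac12\sum_{k<j}\|g_k\|^2.$$

This holds for every $j\le m$, which proves the theorem. ∎

### C. Useful lemmas

**Lemma 1 (One round).** *Let $X$ and $X^+$ be the models, indexed by tokens, before and after a round with a given matrix $M$. Put $U^+=(X-h\nabla f(X))M$. Let $\mathcal S$ be a set of tokens that no factor of $M$ mixes with its complement, and let $A=\max_{k\in\mathcal S}\|\psi(x_k)\|_{\mathbb E}$. Then, for $k\in\mathcal S$,*

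$$\|x_k^+-u_k^+\|_{\mathbb E}\le CVh^2A,\qquad \|\psi(x_k^+)\|_{\mathbb E}\le(1+CVh^2)A.$$

*Proof.* Let $B_t$ be the largest $\|\cdot\|_{\mathbb E}$-norm of a model in $\mathcal S$ at step $t$. By (5), each stochastic gradient used in $\mathcal S$ has norm at most $V+B_t$. Mixing takes convex combinations, so

$$V+B_{t+1}\le(1+\eta)(V+B_t).$$

The round has at most $2h/\eta$ steps. Hence all these gradients have norm at most $CVA$. During the first part of the round, each model therefore stays within $CVAh$ of its starting value.

We now bound four errors in $\|\cdot\|_{\mathbb E}$.

1. By (4), the gradients taken during routing and mixing contribute at most $3hPD\cdot\eta\cdot CVA\le CVAh^2$.
2. In the $PD$ local updates, the sampling errors are martingale differences. They contribute at most $\eta\sigma\sqrt{PD}\le Vh^2$.
3. Evaluating the remaining gradients at the token's starting value $x$ changes their total contribution by at most $h\cdot CVAh$.
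4. The resulting displacement is $-\frac hP\sum_{i=1}^P\nabla f_{k_i}(x)$. The hosts $k_i$ are uniform, mutually independent, and independent of $x$. So this displacement differs from $-h\nabla f(x)$ by at most $CVAh/\sqrt P=CVAh^2$.

Mixing within $\mathcal S$ does not increase the largest error. This proves the first claim.

If $\|x\|\ge1$, then Assumption 4 and (5) give $\|x-h\nabla f(x)\|^2\le(1+4h^2)\|x\|^2$. If $\|x\|\le1$, then $\|x-h\nabla f(x)\|\le2$. In both cases,

$$\psi(x-h\nabla f(x))\le(1+2h^2)\psi(x).$$

The second claim follows from the first, because $\psi$ is convex and $1$-Lipschitz. ∎

**Lemma 2 (Inexact descent).** *If $\varphi$ is $(1/h)$-smooth and $y^+=y-h\nabla\varphi(y)+e$, then*

$$\varphi(y^+)\le\varphi(y)-\frac h2\|\nabla\varphi(y)\|^2+\frac{\|e\|^2}{2h}.$$

*Proof.* Substitute $y^+-y=e-h\nabla\varphi(y)$ into the smoothness upper bound and expand. ∎

Call a sequence of rounds an *inexact run* if

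$$U^{r+1}=(U^r-h\nabla f(U^r)+E^r)M_r,\qquad \|u_k^r\|_{\mathbb E}\le C,\qquad \|e_k^r\|_{\mathbb E}\le CVh^2. \tag{7}$$

The errors need not be centered or independent.

**Lemma 3 (Comparing).** *Consider an inexact run of all $p^5$ attempts. Let $\alpha$ and $\beta$ be the initial expected losses of $\mathcal A$ and $\mathcal B$. At an independent, uniformly chosen stopping pair,*

$$\mathbb Ef(v_0)\le\min\{\alpha,\beta\}+C/p.$$

*Proof.* There are at most $2p^8/h$ rounds. Let $a$ and $b$ denote the current values of $\mathcal A$ and $\mathcal B$.

*Step 1: the large groups.* In a relaxation round, only $p$ of the at least $p^8$ units of $\mathcal A$ mix with the path. They use weight $2mh$, which perturbs $a$ by at most $Chp^{-5}$ in $\|\cdot\|_{\mathbb E}$. Also $Vh^2=hp^{-9}$. Thus, in every round, $a$ and $b$ take gradient steps with errors at most $Chp^{-5}$.

Summing Lemma 2 shows that, at all times,

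$$\mathbb Ef(a)\le\alpha+Cp^{-2},\qquad \mathbb Ef(b)\le\beta+Cp^{-2}. \tag{8}$$

Since $f\ge0$ and $\alpha\le C$, the same sum gives $h\sum_r\|\nabla f(a^r)\|_{\mathbb E}^2\le C$. Consequently,

$$\sum_r\|a^{r+1}-a^r\|_{\mathbb E}^2\le Ch.$$

Let $w_i$ be the sum of $\|a^{r+1}-a^r\|_{\mathbb E}$ over attempt $i$. By Cauchy–Schwarz,

$$\frac1{p^5}\sum_iw_i\le\frac1{p^5}\sqrt{\frac{2p^8}{h}\cdot Ch}\le\frac Cp. \tag{9}$$

*Step 2: the initial potential.* Fix an attempt $i$. Let $v_k$ be the value of group $k$, with $v_m=a$ and $\lambda_m=1$. After set-up, $v_k$ is within $CVh^2$ of $b+\lambda_k(a-b)$. These errors change $\mathbb E\Phi$ by at most $Cm^2Vh^2\le C$.

For the exact interpolation, all but at most $p$ of the points $v_0,\dots,v_{m-1}$ equal $b$. The others have expected loss at most $C$. At most $p$ quadratic terms in (2) are nonzero, and each is at most $m\|a-b\|^2/p^2=\|a-b\|^2$. By (8),

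$$\mathbb E\Phi(v^0)\le m\beta+Cp.$$

*Step 3: relaxation.* Each of the two matchings has the form $I-h\Lambda$, where the absolute column sums of $\Lambda$ are at most $4m$. Expanding their product in (7) and averaging within groups gives, for $k<m$,

$$v_k^+=v_k-hg_k+\tilde e_k,\qquad \|\tilde e_k\|_{\mathbb E}\le C(V+m^2)h^2\le Chp^{-5},$$

where $g_k=\nabla_{v_k}\Phi(v)$.

With $v_m$ fixed, $\Phi$ is $9m$-smooth. Since $9mh\le1$, Lemma 2 applies. Its error terms total at most $CSmhp^{-10}\le C$ over the attempt.

Next, replacing $v_m=a$ by $a^+$ changes $\Phi$ by

$$m\langle a^+-a,\ a^++a-2v_{m-1}^+\rangle.$$

The expectation of this change is at most $Cm\|a^+-a\|_{\mathbb E}$. Writing $g=(g_0,\dots,g_{m-1})$, we obtain, for every $r\le S$,

$$\mathbb E\Phi(v^r)+\frac h2\sum_{s<r}\mathbb E\|g^s\|^2\le m\beta+Cp+Cmw_i. \tag{10}$$

*Step 4: stopping.* Take $r=S$ in (10), average over $i$, and use (9) together with $\Phi\ge0$. At the random stopping pair, this gives

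$$\mathbb E\|g\|^2\le\frac{Cm}{hS}=\frac Cp.$$

Since $\min_jf(v_j)\le\Phi(v)/m$, inequalities (9) and (10) also give

$$\mathbb E\min_jf(v_j)\le\beta+C/p.$$

Since $v_m=a$, inequality (8) gives the same bound with $\alpha$ in place of $\beta$. Theorem 1 completes the proof. ∎

**Lemma 4 (Spreading).** *In an inexact run, spreading increases the expected loss of the growing group by at most $C/p$.*

*Proof.* Consider the $H=1/h$ rounds during which the group has $j$ units. Let $c^0,\dots,c^H$ be its values, where $c^H$ is the average of the old members just before the newcomer is included. Put $\Gamma_r=\|\nabla f(c^r)\|_{\mathbb E}$.

Smoothness and (7) give $\Gamma_{r+1}\le(1+h)\Gamma_r+CVh^2$. Hence $\Gamma_H\le3\Gamma_r+CVh$ for every $r\le H$. By Lemma 2,

$$\mathbb Ef(c^H)\le\mathbb Ef(c^0)-\frac{\Gamma_H^2}{36}+CV^2h^2.$$

Admitting a newcomer with value $y$ moves the group by $(y-c^H)/(j+1)$. This displacement has $\|\cdot\|_{\mathbb E}$-norm at most $C/j$. It therefore raises the expected loss by at most $C\Gamma_H/j+C/j^2$.

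Maximizing over $\Gamma_H$, the net increase is at most $C/j^2+Cp^{-18}$. Summing over $p\le j<2q$ proves the claim. ∎

### D. Proof of Theorem 2

*Length.* A match takes at most $2p^8/h+2q/h\le10p^8/h$ rounds. Since $J\le p$, the whole scheme takes at most $12p^9/h$ rounds. Each round has at most $2PD=2\tau^2/h^3$ steps. Thus

$$T\le24\tau^2p^9/h^4=24\tau^2V^4p^{45}.$$

*Reduction to an inexact run.* Condition on the stopping pairs, so that the round matrices $M_r$ are fixed. Let $X^r$ be the actual models before round $r$, indexed by tokens, and define

$$U^{r+1}=(X^r-h\nabla f(X^r))M_r.$$

The first round averages each team. By (5) and Lemma 1, every member of team $i$ is then within $C\sqrt q\,(h+Vh^2)\le C/p$ of $z_i$, in $\|\cdot\|_{\mathbb E}$.

Over all remaining rounds, the moment bound in Lemma 1 grows by a factor of at most

$$(1+CVh^2)^{12p^9/h}\le C.$$

Hence the tokens in teams keep $\|\cdot\|_{\mathbb E}$-norm at most $C$. For $r\ge3$, they also satisfy $\|x_k^r-u_k^r\|_{\mathbb E}\le CVh^2$.

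The map $x\mapsto x-h\nabla f(x)$ is $2$-Lipschitz, so $U^r$ satisfies (7) for $r\ge3$. Averaging the errors within blocks shows that the units satisfy (7) as well. The same bounds hold if a comparison is continued through all $p^5$ attempts. That continued run is independent of its stopping pair, as Lemma 3 requires.

*The tournament.* After the two initial rounds, team $i$ has a common value in $U^3$. By (6), its expected loss is at most $f(z_i)+C/p$.

Now take expectations over the stopping pairs too. By Lemmas 3 and 4, the expected loss after a match exceeds the smaller of its two incoming expected losses by at most $C/p$. By induction on the levels, the final common value $c$ satisfies

$$\mathbb Ef(c)\le\min_if(z_i)+C(J+1)/p.$$

Fewer than $N\le n/q$ tokens belong to no team. By Lemma 1, their norms remain at most $C\sqrt q$. Therefore

$$\|\bar x_{T+1}-c\|_{\mathbb E}\le CVh^2+C/\sqrt q\le C/p.$$

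Applying (6) proves (3). ∎

## Appendix B: Proofs of the Global Guarantees

We continue to use $L=R=1$.

### A. Proof of Corollary 1

The team averages $z_i$ are independent $\mathcal N(0,I/d)$ vectors, and $N>n/(4p^8)\ge N_\varepsilon$. Let $x^*$ be a minimizer in the unit ball.

The ball of radius $\sqrt\varepsilon$ about $x^*$ contains a cube of volume $(2\sqrt{\varepsilon/d})^d$. On this ball, the Gaussian density is at least $(d/2\pi)^{d/2}e^{-2d}$. Each $z_i$ therefore lands in the ball with probability at least $\pi_0=(\varepsilon/100)^{d/2}$.

If one of $z_2,\dots,z_N$ lands there, its error is at most $\varepsilon/2$. Otherwise use $z_1$, which is independent of this event and has expected error at most $\frac12\mathbb E\|z_1-x^*\|^2\le1$. Thus

$$\mathbb E\min_if(z_i)-\min f\le\frac\varepsilon2+(1-\pi_0)^{N-1}\le\frac{3\varepsilon}4. \tag{11}$$

Let $R'$ be the largest of $1$, the norms $\|z_i\|$, and the norms $\|x_1^{(k)}\|/\sqrt q$. Each of these at most $2n$ vectors has law $\mathcal N(0,I/d)$. Such a vector $y$ satisfies

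$$\mathbb Ee^{\|y\|^2/4}=\left(1-\frac1{2d}\right)^{-d/2}\le\sqrt2.$$

Jensen's inequality then gives $\mathbb E(R')^2\le C\log n$.

Condition on the initial models and apply Theorem 2 with radius $R'$. Its assumptions hold with the same $V$, so the scheme and step size are unchanged. The expected residual is at most $C\log^2n/p\le\varepsilon/4$. Together with (11), this proves the corollary. ∎

### B. Proof of Theorem 3

We evaluate a tournament with $N=2^J$ leaves, using teams of exactly $q$ tokens at every level. A leaf is created by restarting a team and averaging it for two rounds. After a match, one team stores the result and the other is released. A node sleeps whenever the token it holds is not in use.

Let $w$ be the largest power of two not exceeding $\min\{N,\ n/((J+1)q)\}$. Reserve $w$ disjoint sets of $J+1$ teams. Each set evaluates a subtree with $N/w$ leaves in depth-first order, for which $J+1$ teams suffice. The sets work simultaneously. Their results then play the remaining levels in parallel.

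The number of phases is at most

$$2N/w+J\le CJ\lceil qN_\varepsilon/n\rceil.$$

Each phase takes at most $20\tau^2V^4p^{44}$ steps, and each phase of matches uses a fresh stopping pair. Since $J\le p$, the stated bound on $T$ follows.

Condition on all restart samples, and define $R'$ from them as above. Sleeping changes no stored model. Every chain of dependence from a restart to the output passes through at most $J$ matches. Applying Lemma 1 separately to the tokens of each match therefore gives the same moment bounds as in Appendix A-D, after scaling by $R'$.

Lemmas 3 and 4 now show that a token of the final team has expected loss at most

$$\min_if(z_i)+C(R')^2(J+1)/p.$$

We have $\mathbb E(R')^2\le C\log(Nq)\le C(J+\log C_1)$, because $\log(1/\varepsilon)\le2J$. For sufficiently large $C_1$, the expected residual is at most $\varepsilon/4$. Inequality (11) completes the proof. ∎

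### C. Proof of Proposition 1

Put $r=\sqrt{8\varepsilon}\le1/2$. Draw $z$ uniformly from the ball of radius $1/2$. With $s=\|x-z\|$, define

$$
f_z(x)=\begin{cases}
s^2/2-r^2/4,&s\le r/2,\\
-(r-s)^2/2,&r/2\le s\le r,\\
0,&s\ge r.
\end{cases}
$$

This function is continuously differentiable. On each piece, its radial and tangential curvatures lie in $[-1,1]$, so it is $1$-smooth. It vanishes outside the unit ball, so it satisfies Assumption 4. Its minimum is $-2\varepsilon$.

Fix the algorithm's random choices and run it on the zero function. This produces at most $Q$ queries and one output. The probability that any of these points lies within distance $r$ of $z$ is at most $(Q+1)(2r)^d$.

If none does, the run on $f_z$ is identical and has error $2\varepsilon$. Expected error at most $\varepsilon$ therefore requires

$$(Q+1)(32\varepsilon)^{d/2}\ge\tfrac12.\qquad ∎$$
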